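# Optimal Regret with a Limited Number of Batches in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the regret of Bayesian optimization depends on the number of rounds of feedback. The objective is drawn from a Gaussian process with a Matérn kernel, and the learner issues $T$ noisy queries in $B$ batches. For every smoothness $\nu>0$, dimension $d$ and number of batches $B$, we find the optimal expected cumulative regret and simple regret up to polylogarithmic factors. The lower bounds hold for all policies, including those with data-dependent batch sizes.

The answer changes at $\nu=2$. For $\nu\le2$, cumulative regret $\tilde O(\sqrt T)$ takes about $\ln\ln T/\ln\frac{2\nu+d}{\nu+d}$ batches. For $\nu>2$, a number of batches independent of $T$ gives expected regret $O(\sqrt T)$, which no fully sequential policy can improve in order. For the squared exponential kernel, three batches are necessary and sufficient for this rate.

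## 1 Introduction

In Bayesian optimization (BO), a learner uses $T$ noisy evaluations to maximize a sample path of a known Gaussian process (GP). The classical regret guarantee is $\tilde O(\sqrt{T\gamma_T})$, where the maximum information gain $\gamma_T$ grows polynomially in $T$ for Matérn kernels [18]. Scarlett [17] and Iwazaki [8] showed that $\tilde O(\sqrt T)$ is attainable for sufficiently smooth kernels, because the queries gather around the maximizer.

GP-UCB produces this concentration by updating its model after every evaluation. In many experiments, however, evaluations run in parallel, and the scarce resource is the number of rounds. How many rounds does $\sqrt T$ regret need, and what is the best regret with fewer? We answer both questions.

**Contribution.**

- For every Matérn kernel and every $B$, we give explicit optimal exponents for cumulative and simple regret (Theorem 3). The upper bounds hold in expectation and use batch sizes fixed in advance. The lower bounds allow adaptive batch sizes, and hold with probability tending to one when the maximizer is an interior point.
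- We show that a bounded number of batches attains the sequential rate if and only if $\nu>2$ (Corollary 4). In that case, and for the squared exponential (SE) kernel, we also remove all logarithmic factors (Theorem 5). For the SE kernel, three batches give $O(\sqrt T)$ expected regret. The bound of [8] for sequential GP-UCB is $O(\sqrt T\ln T)$ with high probability.
- The key step in the lower bound is an estimate of how rarely an adaptively chosen point in a lightly sampled region is nearly optimal (Lemma 10). It applies to the GP prior itself and can be iterated over batches.

### 1.1 Related Work

For sequential BO, Scarlett [17] proved bounds $\Omega(\sqrt T)$ and $O(\sqrt{T\ln T})$ in one dimension. Iwazaki [8] proved that GP-UCB has regret $\tilde O(\sqrt T)$ with high probability when $2\nu+d\le\nu^2$. Takeno and Iwazaki [19] relaxed this condition to $\nu>2$ and treated Thompson sampling. The preprint [22] studies the expected regret of a sequential UCB rule, and [7, 21] study Brownian motion. Parallel versions of standard algorithms are analyzed in [4, 9, 20]. To our knowledge, the optimal dependence on the number of batches under a GP prior was not known.

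Batch complexity is well developed in the frequentist setting. With finitely many arms, the optimal regret exponent is $1/(2-2^{1-B})$ [6, 13]. Li and Scarlett [11] and Ma, Chen and Scarlett [12] treat functions of bounded norm in a reproducing kernel Hilbert space (RKHS), where $O(\ln\ln T)$ batches give $\tilde O(\sqrt{T\gamma_T})$. Feng, Huang and Wang [5] treat Lipschitz bandits, and our schedule for $\nu\le1$ parallels theirs at zooming dimension zero. The lower bounds in these works use specially constructed functions, so they do not apply to a prescribed prior.

The closest work for smooth functions is that of Belitser, Ghosal and van Zanten [3]. For a fixed function with a nondegenerate interior maximum, they show that finitely many stages of local polynomial fitting locate the maximizer at the sequential rate of [14]. Our algorithm uses this zooming idea. Bounding expected regret additionally requires control of nearly degenerate, nearly tied and boundary maxima. The fact that curvature lets separate exploration and exploitation phases reach $\sqrt T$ is known in parametric bandits [15].

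Three of our tools come from elsewhere: finite-range decomposition [1], the use of stationarity to spread out the location of a maximum [16], and isolation of an optimum by a random perturbation [2].

## 2 Preliminaries

Let $\mathcal X=[0,1]^d$; other cubes are obtained by changing the lengthscale. We write $\|\cdot\|$ for the sup norm on $\mathbb R^d$ and measure distances in this norm. A query $x_t$ returns $y_t=f(x_t)+\epsilon_t$.

**Assumption 1.** $f\sim\mathcal{GP}(0,k)$, where $k$ is either the SE kernel $\exp(-\|x-x'\|_2^2/2\ell^2)$ or the Matérn kernel with spectral density
$$S(\omega)=c_0\langle\omega\rangle^{-2\nu-d},\qquad \langle\omega\rangle=(2\nu/\ell^2+\|\omega\|_2^2)^{1/2}.$$

**Assumption 2.** The $\epsilon_t$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $f$, with $\sigma>0$.

**Learner's goal.** A *$B$-batch policy* makes $T$ queries in at most $B$ batches. The size and the points of each batch may depend on earlier batches and on internal randomness. After the last batch, the policy recommends a point $\hat x$. The case $B=T$ is ordinary sequential BO. With $\Delta(x)=\max_{\mathcal X}f-f(x)$, the cumulative and simple regrets are
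$$R_T=\sum_{t\le T}\Delta(x_t),\qquad r_T=\Delta(\hat x).$$

**Notation.** Put
$$s=\min\{\nu,2\},\qquad q=2\nu-s,\qquad m=\lceil\nu\rceil-1,\qquad L=\ln^2T.$$
Note that $q\ge s$. For the SE kernel, the upper-bound arguments use the nominal value $\nu=d+3$.

Throughout, $T$ is large, and constants $C,c>0$ depend only on $d,\nu,\ell,\sigma$. We write $X\lesssim Y$ for $X\le CL^CY$, and $X\asymp Y$ for equality up to constant factors. The symbol $\Gamma$ denotes a sufficiently large fixed power of $L$. A probability is *negligible* if it is $O(T^{-K})$ for every $K$. A *scale* is a number in $[T^{-2/s},1]$, and a number is *dyadic* if it equals $2^{-i}$ for an integer $i\ge0$.

**Properties of the sample path.** We use two known facts, justified in Appendix C.

**Lemma 1 (Regularity).** The following event $\mathcal R$ fails with negligible probability. All derivatives of $f$ of order $0,\dots,m$ are bounded by $L$ on $\mathcal X$. For every scale $h$, those of order $m$ differ by at most $Lh^{\nu-m}$ between points at distance at most $h$.

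On $\mathcal R$, Taylor's theorem gives, for $\|u\|\le h$,
$$|f(x+u)-f(x)-\mathbf 1_{\{\nu>1\}}\nabla f(x)^\top u|\le CLh^s. \tag{1}$$
Adding the expansions at $u$ and $-u$ and using $\Delta\ge0$ gives
$$\Delta(x+u)\le2\Delta(x)+CLh^s\quad\text{if }x\pm u\in\mathcal X. \tag{2}$$

**Lemma 2 (The maximizer [8, 10]).** The maximizer $x^*$ is almost surely unique, and it lies in $(0,1)^d$ with positive probability. If $\nu>2$ or $k$ is the SE kernel, then $\inf_{x\ne x^*}\Delta(x)/\|x-x^*\|^2>0$ almost surely.

## 3 Optimal Regret with $B$ Batches

Define $a_0=b_0=0$ and
$$
a_j=\min\Big\{1,\ \frac{q}{2\nu+d}\Big(1+\frac{s+d}{s}a_{j-1}\Big)\Big\},\qquad
b_j=\min\Big\{\frac q{2\nu},\ \frac{q}{2\nu+d}\Big(1+\frac ds b_{j-1}\Big)\Big\}. \tag{3}
$$
We call $1$ and $q/(2\nu)$ the *caps* of these nondecreasing sequences. For $\nu\le2$,
$$a_j=1-\Big(\frac{\nu+d}{2\nu+d}\Big)^j,\qquad b_j=\frac12\Big(1-\Big(\frac d{2\nu+d}\Big)^j\Big).$$
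For $\nu>2$, each term below the cap is at least $q/s=\nu-1$ times the previous one. Both sequences therefore reach their caps after finitely many steps.

**Theorem 3 (Optimal regret for every number of batches).** Suppose Assumptions 1 and 2 hold with a Matérn kernel of any smoothness $\nu>0$. There are a constant $C$ and a sequence $\delta_T\to0$ such that the following hold for all large $T$ and all $1\le B\le T$.

1. There are $B$-batch policies with deterministic batch sizes that satisfy, respectively,
$$\mathbb E R_T\le T^{1/(1+a_{B-1})}\ln^CT\qquad\text{and}\qquad \mathbb E r_T\le T^{-b_B}\ln^CT.$$
2. For every $B$-batch policy, conditionally on $x^*\in(0,1)^d$, with probability at least $1-\delta_T$,
$$R_T\ge T^{1/(1+a_{B-1})}\ln^{-C}T\qquad\text{and}\qquad r_T\ge T^{-b_B}\ln^{-C}T.$$

In particular, the optimal expected regrets are $\tilde\Theta(T^{1/(1+a_{B-1})})$ and $\tilde\Theta(T^{-b_B})$.

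Substituting the formulas for $a_j$ gives the number of batches needed for the sequential rate.

**Corollary 4 (Batch complexity).** If $\nu\le2$, then $(1+o(1))\ln\ln T/\ln\frac{2\nu+d}{\nu+d}$ batches are necessary and sufficient for $\mathbb ER_T=\tilde O(\sqrt T)$. If $\nu>2$, the necessary and sufficient number is
$$B^*=1+\min\{j:a_j=1\}.$$

For smooth kernels, the logarithms can be removed.

**Theorem 5 (Exact order with boundedly many batches).** Suppose Assumptions 1 and 2 hold with the SE kernel or a Matérn kernel with $\nu>2$. Every policy has $\mathbb ER_T\ge c\sqrt T$.

1. For the Matérn kernel, $\mathbb ER_T=O(\sqrt T)$ is attained with $B^*$ batches if $a_{B^*-2}\ne1/(\nu-1)$, and with $B^*+1$ batches otherwise.
2. For the SE kernel, $\mathbb ER_T=O(\sqrt T)$ is attained with three batches and cannot be attained with two.

The table shows some optimal exponents of $T$ in the cumulative regret.

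| Kernel | $B=2$ | $B=3$ | $B=4$ | $B=5$ |
|---|---|---|---|---|
| $\nu=1/2,\ d=1$ | 0.800 | 0.696 | 0.634 | 0.594 |
| $\nu=3/2,\ d=2$ | 0.769 | 0.662 | 0.604 | 0.568 |
| $\nu=5/2,\ d=2$ | 0.700 | 0.557 | 0.5 | 0.5 |
| $\nu=5/2,\ d=10$ | 0.833 | 0.694 | 0.579 | 0.5 |

We make three remarks. First, $B^*$ grows slowly with the dimension: for fixed $\nu>2$, it equals $\ln d/\ln(\nu-1)+O(1)$. Second, two batches reach the sequential exponent for simple regret exactly when $\nu\ge1+\sqrt{1+d/2}$. The smoothness threshold for the two-stage method of [3] is thus necessary under the GP prior. Third, the interior condition in Theorem 3 cannot be dropped. For $\nu>1$, a given corner is optimal with positive probability, and always querying it then has no regret.

### 3.1 Intuitive Explanation of the Analysis

Suppose each cube of side $h$ near the maximizer has received about $h^{-2\nu}$ queries. The values of $f$ there are then known to accuracy $h^\nu$. What this says about $x^*$ depends on the smoothness.

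- **Case I: $\nu\le2$.** The peak falls by about $h^\nu$ over distance $h$. The location of $x^*$ is uncertain by $h$, and the best guess loses $h^\nu$.
- **Case II: $\nu>2$.** The peak is quadratic, and the gradient is known to accuracy $h^{\nu-1}$. The location is uncertain by only $h^{\nu-1}$, and the best guess loses $h^{2\nu-2}$.

In both cases, the uncertainty is $h^{q/s}$ and the loss is $h^q$. The next batch must cover the whole uncertain region. Reaching a finer resolution $h'\le h^{q/s}$ therefore takes
$$n\approx h^{dq/s}(h')^{-2\nu-d} \tag{4}$$
queries, and costs regret $nh^q$.

Taking $n=T$ in (4) gives the recursion for $b_j$. Allowing each batch regret $P$ gives loss $P^{-a_j}$ after $j$ batches, and the last batch imposes $TP^{-a_{B-1}}=P$. In Case II the uncertain region is polynomially smaller than the resolution, which is why the recursion terminates.

### 3.2 Proof of the Upper Bounds in Theorem 3

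Let $F(x)$ be the smallest closed face of $\mathcal X$ containing $x$, where $\mathcal X$ itself counts as a face. Let $\nabla_F$ be the gradient along a face $F$. For dyadic $h$, divide each face into closed cubes of side $h$, called its *cells*. A cell of dimension $p$ carries a regular grid of $(m+2)^p$ *nodes*, including its vertices.

For $A\subset\mathcal X$, let $\mathcal Q_h(A)$ collect, for every $x\in A$, the cells of $F(x)$ within distance $h$ of $x$. Sampling inside faces avoids the linear loss from stepping away from a boundary maximum. Define the tolerance
$$\tau_h(x,y)=\begin{cases}h^\nu&\text{if }\nu\le1,\\ h^{\nu-1}\min\{\|x-y\|,h\}&\text{if }\nu>1.\end{cases}$$

**Algorithm 1 (Batched elimination by differences).** The input is a list of batch sizes $n_1,\dots,n_J$. Set $A_0=\mathcal X$ and $h_0=1$. For $j=1,\dots,J$:

1. Let $h_j$ be the smallest dyadic $h$ with $(m+2)^d\,|\mathcal Q_h(A_{j-1})|\,\lceil h^{-2\nu}\rceil\le n_j$.
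2. Spread $n_j$ queries as evenly as possible over the nodes of the cells in $\mathcal Q_{h_j}(A_{j-1})$. Let $U_j$ be the union of these cells.
3. On each cell, let $\hat f_j$ be the tensor-product polynomial interpolant of the sample means.
4. Set $A_j=\{x\in A_{j-1}:\hat f_j(y)-\hat f_j(x)\le L^2\tau_{h_j}(x,y)\text{ for all }y\in U_j\}$. If this is empty, set $A_j=A_{j-1}$.

Our batch sizes tend to infinity, so $h=1$ is always feasible in step 1. Also, $h_j\ge T^{-1/(2\nu)}$.

**Lemma 6 (Validity of elimination).** Outside an event of negligible probability, the following hold for all $j$.

1. $x^*\in A_j$, and $\Delta(x)\le2L^2\tau_{h_j}(x,x^*)$ for all $x\in A_j$.
2. If $\nu>1$, then $\|\nabla_{F(x)}f(x)\|\le2L^2h_j^{\nu-1}$ for all $x\in A_j$.
3. Every query $z$ of batch $j$ has $\Delta(z)\lesssim\sup_{A_{j-1}}\Delta+h_{j-1}^q+h_j^s$.

The next two lemmas control the size of $A_j$. Call a continuous centered stationary GP *$h$-rough* if its spectral density is at least $c\min\{h,1/\|\omega\|_2\}^{2\nu+d}$. The Matérn process is $h$-rough for every $h\le1$.

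**Lemma 7 (Few cubes are nearly optimal).** Let $h$ be a scale, $Y$ an $h$-rough process, $u$ a fixed continuous function and $D\subset\mathcal X$ a fixed closed cube. Outside an event of negligible probability, uniformly in these choices, the set
$$\{x\in D:(Y+u)(x)\ge\max_D(Y+u)-h^\nu/L\}$$
is covered by $CL$ cubes of side $h$.

This suffices for $\nu\le2$. For $\nu>2$, nearly flat peaks occur with polynomially small probability, and they increase both the size of $A_j$ and the loss on it. We need to control these two effects jointly.

For a dyadic scale $w$, let $N(w)$ count the pairs $(F,z)$ such that $F$ is a face, $z\in F\cap w\mathbb Z^d$ and $\|\nabla_Ff(z)\|\le L^3w$. Corners always count, so $N(w)\ge1$. For $\nu\le2$, set $N\equiv1$ instead. Define
$$\bar N(h)=\max_{w\ge h}N(w),\qquad \varrho(g)=\sup\{\|x-x^*\|:\Delta(x)\le g\|x-x^*\|\}.$$

**Lemma 8 (Nearly degenerate peaks).** Let $\nu>2$ or let $k$ be the SE kernel.

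1. $\mathbb E\bar N(h)^2\lesssim1$ for every scale $h$.
2. $\mathbb E\varrho(g)\le Cg$ for every $g>0$.
3. For a dyadic scale $h$ and $0<g\le2L^2h$, we have $\mathbb E[\mathbf 1_{\mathcal R}\min\{\varrho(g),h\}\bar N(h/2)]\lesssim g$.

These estimates make (4) rigorous. Given target exponents $0=c_0<c_1\le\dots\le c_J\le1$, put
$$c_j'=\min\{c_{j-1},\,sc_j/q\},\qquad e_j=(2\nu+d)c_j/q-dc_j'/s. \tag{5}$$

**Lemma 9 (Regret of a schedule).** Suppose $e_1\ge1/2$ and $e_j\ge1$ for $j\ge2$. Let $J\le B\le\ln T$ and $\sqrt T\le P\le T$. Run Algorithm 1 with $n_j=\lfloor P^{e_j}/B\rfloor$, and assume $\sum_jn_j\le T$. Outside an event of negligible probability,
$$h_j^q\lesssim\bar N(h_j/2)P^{-c_j},\qquad h_j^s\lesssim\bar N(h_j/2)P^{-c_j'}. \tag{6}$$
Moreover, $\mathbb E[\sup_{A_j}\Delta+h_j^q]\lesssim P^{-c_j}$, and the expected regret of batch $j$ is $\lesssim P^{e_j-c_j'}$.

Lemmas 6–9 are proved in Appendix A. To apply them, we may assume $B\le\ln T$, since further batches change the rates in Theorem 3 by at most a constant factor.

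Write $(c_j,\theta)=(a_j,1)$ for cumulative regret and $(c_j,\theta)=(b_j,0)$ for simple regret. Put $\bar c=s/(2\nu-\theta s)$. If $c_{j-1}\le\bar c$, the minimum in (3) is attained by its second term, and $c_j'=c_{j-1}$. Otherwise $c_j=q\bar c/s$ and $c_j'=\bar c$. In both cases, (5) gives
$$e_j=1+\theta c_j'.$$

For simple regret, take $J=B$ and $P=T$, and recommend any point of $A_B$. Lemma 9 gives $\mathbb Er_T\lesssim T^{-b_B}$.

For cumulative regret, take $J=B-1$ and $P=T^{1/(1+a_{B-1})}$. Then $n_j\le T/B$, and each of these batches has expected regret $\lesssim P$. Spend the last batch at any point of $A_{B-1}$. Its expected regret is $\lesssim TP^{-a_{B-1}}=P$. ∎

### 3.3 Proof of the Lower Bounds in Theorem 3

Call a point *$h$-fresh* if it is at distance at least $h$ from the boundary and at most $h^{-2\nu}/L^4$ past queries lie within distance $4h$ of it.

**Lemma 10 (Fresh points are rarely nearly optimal).** Let $k$ be a Matérn kernel. Fix a policy, an index $j\ge0$, a scale $h$ and $\varepsilon\ge T^{-2}$. Let $X$ be a point determined by the first $j$ batches and the internal randomness. Then
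$$\mathbb P\big(X\text{ is $h$-fresh after batch }j,\ \Delta(X)\le\varepsilon\big)\lesssim(\varepsilon/h^q)^{d/s}.$$

For smooth kernels we also need a bound that holds under unlimited adaptivity. Let $\mathcal G_K$ be the event that $x^*$ is interior, the second derivatives of $f$ are bounded by $K$, and $\Delta(x)\ge\|x-x^*\|^2/K$ on $\mathcal X$. By Lemma 2, these events increase to $\{x^*\in(0,1)^d\}$ up to a null set.

**Lemma 11 (Sequential lower bound).** Let $\nu>2$ or let $k$ be the SE kernel. Every policy satisfies $\mathbb P(\mathcal G_K,\ R_T\le\eta\sqrt T)\le C_K\eta^{d/2}$ for $0<\eta\le1$.

Both lemmas are proved in Appendix A. Let $\mathcal I$ be the event that $\mathcal R$ holds and every $x$ with $\Delta(x)\le L^{-s}$ is at distance at least $4/L$ from the boundary. By continuity and uniqueness of the maximizer, $\mathbb P(x^*\in(0,1)^d,\ \mathcal I^c)\to0$. It therefore suffices to work on $\mathcal I$.

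**Unlimited adaptivity.** Take $h=(L^4T)^{-1/(2\nu)}$ and $\varepsilon=h^q/\Gamma$. Every point at distance at least $h$ from the boundary is $h$-fresh at all times. By Lemma 10, $\mathbb P(\mathcal I,\Delta(X)\le\varepsilon)\le1/L$ when $X$ is any one query or the recommendation.

By Markov's inequality, $r_T\ge\varepsilon$ and $R_T\ge T\varepsilon/2$ on $\mathcal I$, except with probability $3/L$. This gives $r_T\gtrsim T^{-q/(2\nu)}$ for all $\nu$, and $R_T\gtrsim\sqrt T$ for $\nu\le2$. For $\nu>2$, Lemma 11 with $\eta=1/L$ gives the latter bound. This proves the claim if $B>\ln T$ or if the relevant exponent equals its cap.

**Limited adaptivity.** Now let $B\le\ln T$, and suppose the relevant exponent is below its cap. Use $(c_j,\theta)$ as in Section 3.2. Take $P=T^{1/(1+a_{B-1})}$ for cumulative regret and $P=2\Gamma T$ for simple regret. In this argument, define
$$h_j=P^{-c_j/q}/L,\qquad n_j=\lfloor P^{1+\theta c_{j-1}}/\Gamma\rfloor.$$
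Let $E_j$ be the event that, for every $1\le i\le j$, batch $i$ contains at most $h_i^{-2\nu}/L^5$ queries with $\Delta\le L^2h_i^s$. The event $E_0$ always holds.

Suppose $\mathcal I\cap E_j$ holds and $\Delta(x)\le h_j^s$. By (2), every point within $4h_j$ of $x$ has $\Delta\le L^2h_j^s$. Since the $h_i$ decrease and $j\le L$, the point $x$ is $h_j$-fresh after batch $j$. Lemma 10 now gives
$$\mathbb P(\mathcal I\cap E_j,\ \Delta(X)\le\varepsilon)\lesssim(\varepsilon/h_j^q)^{d/s} \tag{7}$$
for every $X$ determined by the first $j$ batches and every $\varepsilon\ge T^{-2}$. Here we used that (7) is trivial unless $\varepsilon\le h_j^q\le h_j^s$.

Let $j\le B-\theta$. Apply (7), with $j-1$ in place of $j$, to each of the first $n_j$ queries of batch $j$ that exist. On $\mathcal I\cap E_{j-1}$, the expected number of them with $\Delta\le L^2h_j^s$ is
$$\lesssim\Gamma^{-1}P^{1+\theta c_{j-1}+dc_{j-1}/s-dc_j/q}=\Gamma^{-1}P^{2\nu c_j/q}\le\Gamma^{-1}h_j^{-2\nu}.$$
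The equality is (3), and the hidden factor does not depend on $\Gamma$. By Markov's inequality, the following holds on $\mathcal I$ for all such $j$, except with probability $B/L$: if $E_{j-1}$ holds and batch $j$ has at most $n_j$ queries, then $E_j$ holds.

For simple regret, $n_j\ge T$, so $E_B$ holds. By (7), $r_T\ge h_B^q/\Gamma\gtrsim T^{-b_B}$ except with further probability $1/L$.

For cumulative regret, $\sum_{j\le B}n_j<T$. Hence some first batch $j$ has more than $n_j$ queries, and $E_{j-1}$ holds for this $j$. Apply (7), Markov's inequality and a union bound over $j$. Except with further probability $2B/L$, at least half of the first $n_j$ queries of this batch have $\Delta>h_{j-1}^q/\Gamma$. Thus
$$R_T\ge n_jh_{j-1}^q/(2\Gamma)\gtrsim P.$$
Since $B/L\le1/\ln T$, the proof is complete. ∎

Theorem 5 is proved in Appendix B.

## 4 Discussions

- **Logarithmic factors.** Theorem 3 determines the powers of $T$ but not the powers of $\ln T$. Theorem 5 leaves a gap of one batch when $a_{B^*-2}=1/(\nu-1)$, which happens for example at $\nu=5/2$ and $d=4$.
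- **Dependence on the dimension.** All results take $T\to\infty$ with $d$ fixed. Although $B^*$ is logarithmic in $d$, the constants in our regret bounds are at least exponential in $d$.
- **Standard algorithms.** Algorithm 1 is designed to establish the rates, and we have not optimized its computation. We do not determine whether batch versions of GP-UCB or Thompson sampling attain the same trade-off.
- **Knowledge of the kernel.** The algorithm uses $\nu$, but neither $\ell$ nor $\sigma$. The number of extra batches needed when $\nu$ is unknown remains open.

## 5 Conclusion

We have determined the optimal regret exponents of batched BO for all Matérn kernels. When the sample path has quadratic peaks, a fixed number of rounds is as good as full adaptivity, up to a constant factor in cumulative regret. For $\nu\le2$, every fixed number of rounds loses a power of $T$, and order $\ln\ln T$ rounds are required.

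## A Proofs in Section 3

We use the Gaussian facts (G1)–(G4) of Appendix C. Fix a smooth function $\chi$ that equals $1$ on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. Put $M=\lceil\nu+d/2\rceil+2$.

### A.1 Proof of Lemma 6

Write $h=h_j$ and $E=\hat f_j-f$. The interpolants of two cells agree on their intersection, so $E$ is continuous on $U_j$. Suppose $\mathcal R$ holds and every sample mean has error at most $\xi$.

Interpolation reproduces the Taylor polynomial of degree $m$. Hence, on each cell, $|E|\le C(Lh^\nu+\xi)$. If $\nu>1$, the partial derivatives of $E$ along the cell are at most $C(Lh^\nu+\xi)/h$. For $\nu>1$, we claim that
$$|E(x)-E(y)|\le C(Lh^\nu+\xi)\min\{\|x-y\|/h,1\}\quad(x\in A_{j-1},\ y\in U_j). \tag{8}$$

Only $\|x-y\|<h$ needs an argument. Obtain $z$ from $y$ by setting $z_i=x_i$ whenever $x_i\in\{0,1\}$. Each changed coordinate of $y$ was at distance less than $h$ from that endpoint, so $z$ lies in every cell containing $y$. Also, the segment from $x$ to $z$ lies in $F(x)$, within distance $h$ of $x$. Both segments therefore lie in $U_j$, and integrating along them gives (8).

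Each node receives at least $h^{-2\nu}$ new observations. Outside an event of negligible probability, we may thus take $\xi=Lh^\nu$ in every batch. Then $|E(x)-E(y)|\le L^2\tau_h(x,y)$ for every $\nu$.

By induction, $x^*$ passes every test, and each $x\in A_j$ satisfies
$$f(y)-f(x)\le2L^2\tau_h(x,y)\quad\text{for all }y\in U_j.$$
Taking $y=x^*$ proves part 1. Letting $y\to x$ along the coordinate directions of $F(x)$ proves part 2. For $j=0$, both parts follow from Lemma 1.

Finally, a query $z$ lies in $F(x)$ within distance $2h_j$ of some $x\in A_{j-1}$. By (1) and part 2,
$$\Delta(z)\le\Delta(x)+C\mathbf 1_{\{\nu>1\}}L^2h_{j-1}^{\nu-1}h_j+CLh_j^s.$$
For $\nu>1$, Young's inequality gives $h_{j-1}^{\nu-1}h_j\le h_{j-1}^q+h_j^s$. This proves part 3. ∎

### A.2 Proof of Lemma 7

Split the grid cubes of side $h$ that meet $D$ into $5^d$ classes, so that the centers $z_i$ within a class are at least $5h$ apart. Fix a class. By (G1) and (G2), we may write
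$$Y=Y_0+ch^\nu\sum_i\zeta_i\,\chi((\cdot-z_i)/h),$$
where the $\zeta_i$ are independent standard normal variables, independent of $Y_0$.

Let $Z_i$ be the maximum of $(Y+u)/(ch^\nu)$ on the intersection of cube $i$ with $D$. Given $Y_0$, the $Z_i$ are independent normal variables with variance one. A cube that meets the set in the lemma has $Z_i\ge\max_{i'}Z_{i'}-\eta$, where $\eta=1/(cL)$.

Condition on $Y_0$. We may assume the class has more than $L$ cubes. Choose $t$ with $\sum_i\mathbb P(Z_i>t)=L$. Then $\mathbb P(\max_iZ_i\le t)\le e^{-L}$.

The standard normal hazard rate at $z$ is at most $1+\max\{z,0\}$. So if $t-\mathbb EZ_i\le L$, then
$$\mathbb P(Z_i>t-\eta)\le e^{\eta(1+L)}\mathbb P(Z_i>t)\le C\,\mathbb P(Z_i>t).$$
There are at most $T^C$ other indices, and each has negligible $\mathbb P(Z_i>t-\eta)$. The expected number of $Z_i$ above $t-\eta$ is therefore at most $CL$. By Chernoff's bound, their number is at most $C'L$ with probability at least $1-e^{-L}$. Summing over the classes proves the lemma. ∎

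### A.3 Proof of Lemma 8

**Part 1.** Let $(v,v')\in\mathbb R^{2d}$ and $u\in\mathbb R^d$ be Euclidean unit vectors, and let $0<r\le\sqrt d$. The variance of $v^\top\nabla f(z)+v'^\top(\nabla f(z+ru)-\nabla f(z))/r$ is
$$\int\Big|v^\top\omega+v'^\top\omega\,\frac{e^{iru^\top\omega}-1}{r}\Big|^2S(\omega)\,d\omega,$$
where $S$ is the spectral density of the kernel. This expression extends continuously to $r=0$, because $S$ has a finite fourth moment. It is positive: the imaginary part inside the modulus vanishes identically only if $v'=0$, and then $v\ne0$. By compactness, it is bounded below by a positive constant.

On a face of dimension $p\ge1$, one grid point is thus counted with probability $\lesssim w^p$. Two grid points at distance $r$ are both counted with probability $\lesssim w^p(w/r)^p$. There are $O(w^{-p})$ choices of the first point, and the sum of $(w/r)^p$ over the second is $O(\ln T)$. Since there are $3^d$ faces and $O(\ln T)$ dyadic scales, part 1 follows. The same proof applies with threshold $2L^3w$; denote the resulting maximal count by $\bar N^+$.

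**Part 2.** Put $\psi_0(x)=Ce^{-\|x\|_2^2/2\ell^2}$ and $\psi_i(x)=x_i\psi_0(x)$ for $1\le i\le d$. These functions belong to the RKHS of either kernel. Since $x_i=\psi_i/\psi_0$, a large $C$ ensures $\max_i|\psi_i(x)-\psi_i(y)|\ge\|x-y\|$ on $\mathcal X$.

Let $V_i(t)$ be the largest value of $\psi_i$ among the maximizers of $f+t\psi_i$. Comparing the optimality conditions at two values of $t$ shows that $V_i$ is nondecreasing.

Suppose $\Delta(x)\le gr$, where $r=\|x-x^*\|$, and suppose $\psi_i(x)-\psi_i(x^*)\ge r$. Every maximizer $y$ of $f+2g\psi_i$ satisfies
$$f(x^*)+2g\psi_i(y)\ge f(x)+2g\psi_i(x)\ge f(x^*)+2g\psi_i(x^*)+gr.$$
Thus $V_i(2g)-V_i(0)\ge r/2$. The opposite sign is symmetric, so
$$\varrho(g)\le2\max_iD_i(0),\qquad D_i(t):=V_i(t+2g)-V_i(t-2g). \tag{9}$$

For each real $v$, the set of $t$ with $V_i(t-2g)<v<V_i(t+2g)$ has length at most $4g$. Since $V_i$ is bounded, $\int D_i(t)\,dt\le Cg$. Now (G4) with $h=1$ gives $\mathbb ED_i(0)\le Cg$.

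**Part 3.** Let $\mathcal H$ be the event that the second derivatives of $f$ are bounded by $2L$. For $|t|\le h$, if $f+t\psi_i$ satisfies $\mathcal R$, then $f$ satisfies $\mathcal H$. Also, the count $\bar N(h/2)$ for $f+t\psi_i$ is at most $\bar N^+(h/2)$ for $f$. By (G4),
$$\mathbb E[\mathbf 1_{\mathcal R}\min\{D_i(0),h\}\bar N(h/2)]\le\frac Ch\,\mathbb E\Big[\mathbf 1_{\mathcal H}\bar N^+(h/2)\int_{-h}^h\min\{D_i(t),h\}\,dt\Big].$$

For $|t|\le h+2g$, a maximizer $y$ of $f+t\psi_i$ has $\|\nabla_{F(y)}f(y)\|\le CL^2h$. On $\mathcal H$, the nearest point of $F(y)\cap h\mathbb Z^d$ is therefore counted by $N(h)$. So the $h$-neighborhood $W$ of $\{V_i(t):|t|\le h+2g\}$ has length at most $ChN(h)$.

For $|t|\le h$, the set $W\cap[V_i(t-2g),V_i(t+2g)]$ has length at least $\min\{D_i(t),h\}$. As in part 2, the inner integral is then at most $4g|W|\le CghN(h)$. The whole expression is at most $Cg\,\mathbb E\bar N^+(h/2)^2\lesssim g$. Summing over $i$ and using (9) finishes the proof. ∎

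### A.4 Proof of Lemma 9

Work on $\mathcal R$ and the event of Lemma 6. Let $w\ge h_{i-1}^{q/s}$ be a dyadic scale. We first show that $A_{i-1}$ is covered by $\lesssim N(w)$ cubes of side $w$.

For $\nu\le2$, we have $A_{i-1}\subset\{\Delta\le2L^2w^\nu\}$. Apply Lemma 7 at scale $(2L^3)^{1/\nu}w$, with a union bound over $w$. If that number exceeds $1$, the claim is trivial. For $\nu>2$, part 2 of Lemma 6 shows that the point of $F(x)\cap w\mathbb Z^d$ nearest to $x\in A_{i-1}$ is counted by $N(w)$. In both cases,
$$|\mathcal Q_h(A_{i-1})|\lesssim N(w)(w/h)^d\quad\text{for dyadic }h\le w. \tag{10}$$

Fix $j$, and define $P'>1$ by $P'^{-c_j/q}=h_j/2$. Suppose, for a contradiction, that
$$P'\le\frac P{\Gamma\bar N(h_j/2)}.$$
We show by induction that $h_i\le P'^{-c_i/q}$ for $0\le i\le j$. This is clear for $i=0$.

For the inductive step, let $h$ be the largest dyadic number at most $P'^{-c_i/q}$. Let $w$ be the smallest dyadic number at least $P'^{-c_i'/s}$. By (5) and the induction hypothesis, $w\ge\max\{h,\ h_{i-1}^{q/s},\ h_j/2\}$. By (10), the number of queries required to use $h$ in batch $i$ is
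$$\lesssim N(w)w^dh^{-2\nu-d}\le CN(w)P'^{e_i}\le CP^{e_i}/\sqrt\Gamma.$$
For $i\ge2$, the last step uses $e_i\ge1$. For $i=1$, it uses $w=1$, $N(1)\le C$ and $e_1\ge1/2$. For large $\Gamma$ the requirement is at most $n_i$, so $h_i\le h$.

At $i=j$ we obtain $h_j\le h_j/2$, a contradiction. Hence $(h_j/2)^q\le(\Gamma\bar N(h_j/2)/P)^{c_j}$. Since $c_j'\le sc_j/q\le c_j\le1$, this proves (6).

By part 1 of Lemma 8, $\mathbb Eh_j^q\lesssim P^{-c_j}$ and $\mathbb Eh_j^s\lesssim P^{-c_j'}$. For $\nu\le2$, Lemma 6 gives $\sup_{A_j}\Delta\lesssim h_j^q$. For $\nu>2$, put $g_h=2L^2h^{\nu-1}$. Lemma 6 and (6) give
$$\sup_{A_j}\Delta\le g_{h_j}\min\{\varrho(g_{h_j}),h_j\}\lesssim P^{-c_j}\sum_hh^{-q}g_h\min\{\varrho(g_h),h\}\bar N(h/2),$$
where the sum runs over dyadic scales. By part 3 of Lemma 8, each summand has expectation $\lesssim h^{-q}g_h^2\lesssim1$ on $\mathcal R$.

The excluded events contribute negligibly by the Cauchy–Schwarz inequality, since $\mathbb E\sup_{\mathcal X}f^2<\infty$. Thus $\mathbb E\sup_{A_j}\Delta\lesssim P^{-c_j}$. The bound on the regret of batch $j$ now follows from part 3 of Lemma 6. ∎

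### A.5 Proof of Lemma 10

We may assume $\varepsilon\le h^q$. Negligible probabilities can be absorbed into the bound, since $\varepsilon\ge T^{-2}$.

**When $\nu\ge2$.** Condition on the first $j$ batches and the internal randomness, and suppose $X$ is $h$-fresh. For a Euclidean unit vector $v$, put $u(x)=v^\top(x-X)\chi((x-X)/h)$. By (G1) and freshness,
$$\|u\|_k^2+\sigma^{-2}\sum_tu(x_t)^2\le Ch^{2-2\nu}=Ch^{-q}.$$
By (G3), the posterior covariance of $\nabla f(X)$ is at least $ch^qI$.

If $\mathcal R$ holds and $\Delta(X)\le\varepsilon$, apply (1) with coordinate steps of length $\sqrt\varepsilon\le h$. This gives $\|\nabla f(X)\|\le CL\sqrt\varepsilon$, an event of posterior probability at most $C(L^2\varepsilon/h^q)^{d/2}$.

**When $\nu<2$.** We separate the part of $f$ below scale $h$, and show that the learner has almost no information about it near $X$.

*Step 1: finite-range decomposition.* We use the construction of [1]. Let $\varphi$ be the square of the Fourier transform of a nonzero, nonnegative, smooth, even function supported in $[-\frac12,\frac12]$. After normalizing $\varphi$,
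$$S(\omega)=\int_0^\infty t^{2\nu+d-1}\varphi(t\langle\omega\rangle)\,dt.$$
Split this integral at $t=h$. We obtain $f=Y+Z$, with independent stationary processes $Y$ (from $t\le h$) and $Z$ (from $t>h$).

The function $\varphi$ is even and entire, and $|\varphi(z)|\le Ce^{|\operatorname{Im}z|}$. For complex $\omega$, we have $|\operatorname{Im}(2\nu/\ell^2+\omega^\top\omega)^{1/2}|\le\|\operatorname{Im}\omega\|_2$. By the Paley–Wiener theorem, the Fourier transform of $\omega\mapsto\varphi(t\langle\omega\rangle)$ is supported in the Euclidean ball of radius $t$. So the covariance of $Y$ vanishes beyond distance $h$.

Since $\varphi(0)>0$, the spectral density of $Y$ is $\asymp\min\{h,1/\langle\omega\rangle\}^{2\nu+d}$. Thus $Y$ is $h'$-rough for all $h'\le h$, and has variance at most $Ch^{2\nu}$.

Since $\varphi$ decays rapidly, the spectral density of $Z$ is at most $C_KS(\omega)(1+h\|\omega\|_2)^{-K}$ for every $K$. Thus $\operatorname{Var}\partial^\alpha Z\le C_\alpha h^{2\nu-2|\alpha|}$ for $|\alpha|\ge2$. By the Dudley and Borell–TIS inequalities, outside an event of negligible probability,
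$$|Y|\le Lh^\nu,\qquad|\partial^\alpha Z|\le Lh^{\nu-|\alpha|}\quad(2\le|\alpha|\le M) \tag{11}$$
throughout $[-2,3]^d$.

*Step 2: a fixed point.* Put $w=hL^{-2/(2-\nu)}$ and $h'=(L\varepsilon)^{1/\nu}$. We may assume $h'\le w$, since otherwise the lemma is trivial. For a fixed function $u$, define the event
$$H(x,u)=\Big\{(Y+u)(x)\ge\max_{\|y-x\|\le w}(Y+u)(y)-\varepsilon\Big\}.$$

If $u$ is affine, stationarity shows that $\mathbb P(H(x,u))$ does not depend on $x$. Average over $x$ in a cube $D$ of side $w$. Every $x\in D$ for which $H(x,u)$ holds is $\varepsilon$-optimal in $D$. Lemma 7 at scale $h'$ therefore gives
$$\mathbb P(H(x,u))\le CL(h'/w)^d\lesssim(\varepsilon/h^\nu)^{d/\nu}. \tag{12}$$

Now let $u$ be any realization of $Z$ satisfying (11). Let $p$ be its affine Taylor polynomial at $x$, and put $v=(u-p)\chi((\cdot-x)/w)$. Then $H(x,u)=H(x,p+v)$, and $w^{|\alpha|}|\partial^\alpha v|\le CLh^{\nu-2}w^2$ for $|\alpha|\le M$. By (G1) at scale $w$,
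$$\|v\|_Y\le CL(w/h)^{2-\nu}=C/L.$$
By the Cameron–Martin formula, the density of $Y+v$ with respect to $Y$ is at most $2$, outside a set of negligible probability under both laws. Hence $\mathbb P(H(x,u))\le\pi$ for some deterministic $\pi\lesssim(\varepsilon/h^\nu)^{d/\nu}$, uniformly over such $u$ and over $x\in\mathcal X$.

*Step 3: an adaptive point.* Partition $\mathcal X$ into at most $T^C$ cubes $Q$ of side at most $h$. Let $G_Q$ be the event that $X\in Q$ and $X$ is $h$-fresh. Let $\mathbb P_Q$ describe a modified experiment in which $Y$ is omitted from every observation made within distance $3h$ of $Q$.

Under $\mathbb P_Q$, the restriction of $Y$ to the $h$-neighborhood of $Q$ is independent of the pair consisting of $Z$ and the transcript. On $G_Q$, the event $\Delta(X)\le\varepsilon$ implies $H(X,Z)$. Step 2 gives, up to a negligible term,
$$\mathbb P_Q(G_Q,\ \Delta(X)\le\varepsilon)\le\pi\,\mathbb P_Q(G_Q). \tag{13}$$

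We compare the two experiments up to the end of batch $j$, conditionally on $(Y,Z)$. Under either law, the log-likelihood ratio is a martingale with conditionally Gaussian increments, plus or minus half of its predictable variance
$$V=\sigma^{-2}\sum_tY(x_t)^2\,\mathbf 1\{\operatorname{dist}(x_t,Q)\le3h\}.$$
On $G_Q$ and (11), freshness gives $V\le(\sigma L)^{-2}$. By the exponential martingale inequality, the event that $G_Q$ holds and the log-likelihood ratio exceeds $1$ in absolute value is negligible under both laws.

On subsets of $G_Q$, the two laws therefore agree up to a factor $e$ and a negligible additive term. From (13),
$$\mathbb P(G_Q,\ \Delta(X)\le\varepsilon)\le e^2\pi\,\mathbb P(G_Q)$$
up to a negligible term. The events $G_Q$ are disjoint, so summing over $Q$ proves the lemma. ∎

### A.6 Proof of Lemma 11

Put $V_t=\sum_{i<t}\|x_i-x_t\|^2$. Apply (G3) with $u(x)=v^\top(x-x_t)e^{-\|x-x_t\|_2^2/2\ell^2}$. It shows that, given the first $t-1$ observations and the internal randomness, the covariance of $\nabla f(x_t)$ is at least $c(1+V_t)^{-1}I$.

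On $\mathcal G_K$ we have $\nabla f(x^*)=0$, and therefore
$$\|\nabla f(x)\|^2\le C_K\Delta(x). \tag{14}$$
Suppose also that $R_T\le\eta\sqrt T$. Then at least $T/2$ indices have $\Delta(x_t)\le2\eta/\sqrt T$. Each of them satisfies
$$V_t\le2K(R_T+T\Delta(x_t))\le6K\sqrt T,\qquad\|\nabla f(x_t)\|^2\le2C_K\eta/\sqrt T.$$
For a fixed $t$, the covariance bound shows that $V_t\le6K\sqrt T$ and the gradient inequality hold together with probability at most $C_K'\eta^{d/2}$. Markov's inequality completes the proof. ∎

## B Proof of Theorem 5

The bound $\mathbb ER_T\ge c\sqrt T$ follows from Lemma 11 by taking $K$ large and then $\eta$ small.

### B.1 The upper bounds

Here $s=2$ and $2/q=1/(\nu-1)$. Let $j\ge2$ be the least index with $\kappa:=a_{j-1}-2/q>0$. We construct a policy with $B=j+1$ batches. Since $a_i=1$ exactly when $a_{i-1}\ge2/q$, this is the number stated in the theorem. For the SE kernel, the nominal value $\nu=d+3$ gives $j=2$.

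Fix $0<\eta\le\kappa/10$ with $(1-\eta)(1+a_1)\ge1$. In Lemma 9, take
$$P=T^{1/(2-\eta)},\qquad c_i=(1-\eta)a_i\quad(i<j),\qquad c_j=1.$$
Then $e_i=(1-\eta)(1+a_{i-1})$ and $e_i-c_i'=1-\eta$ for $i<j$. Also $c_j'=2/q$ and $e_j=1+2/q<2-\eta$, so the hypotheses of the lemma hold.

Run the first $j-1$ batches of Algorithm 1. Since $\sqrt T=P^{1-\eta/2}$, their expected regret is $o(\sqrt T)$. Moreover,
$$\mathbb E\Big[\sup_{A_{j-1}}\Delta+h_{j-1}^q\Big]\lesssim P^{-2/q-0.9\kappa}. \tag{15}$$
Choose a dyadic $h$ with $n_jh^2\asymp\sqrt T$, so that $h^2\asymp P^{-2/q-\eta/2}$. The policy now distinguishes two cases. We omit events of negligible probability.

**When $\operatorname{diam}A_{j-1}>h$.** Call this event $\mathcal D$. Run batch $j$ of Algorithm 1, and spend the last batch at a point of $A_j$. By Lemma 9, the last batch contributes $\lesssim T/P$, which is $o(\sqrt T)$.

By Lemma 6, $\operatorname{diam}A_{j-1}\le2\varrho(2L^2h_{j-1}^{q/2})$. Put $g=P^{-1/q-\kappa/4}$. Markov's inequality, (15) and part 2 of Lemma 8 give
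$$\mathbb P(\mathcal D)\le\mathbb P(h_{j-1}^q>g^2)+\mathbb P(\varrho(2L^2g)>h/2)\lesssim P^{-\kappa/5}.$$
By (6), part 1 of Lemma 8 and the Cauchy–Schwarz inequality, $\mathbb E[h_j^2\mathbf 1_{\mathcal D}]\lesssim P^{-2/q-\kappa/10}$. By Lemma 6 and (15), batch $j$ contributes $\lesssim P^{1-\kappa/10}$ on $\mathcal D$. This is also $o(\sqrt T)$.

**When $\operatorname{diam}A_{j-1}\le h$.** Perform steps 2 and 3 of Algorithm 1 with $h_j=h$. Spend the last batch at a maximizer $\tilde x$ of $\hat f_j$ on $U_j$.

Let $H_2$ be the largest absolute value of a second derivative of $f$ on $\mathcal X$; it has finite mean. By Taylor's theorem and Lemma 6, each query $z$ of batch $j$ satisfies
$$\Delta(z)\le\sup_{A_{j-1}}\Delta+CL^4h_{j-1}^q+C(1+H_2)h^2.$$
By (15), the right side has mean $O(h^2)$. So this batch contributes $O(n_jh^2)=O(\sqrt T)$.

The number of nodes is now bounded by a constant. Their sample means therefore have errors at most $C\zeta/\sqrt{n_j}$, where $\zeta$ is the largest absolute value of a fixed number of standard normal variables independent of $f$. Since $Lh^{\nu-1}\le CLP^{-1/2}=o(T^{-1/4})$, inequality (8) gives
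$$\Delta(\tilde x)\le G\|\tilde x-x^*\|,\qquad G=C(1+\zeta)T^{-1/4}.$$
Thus $\Delta(\tilde x)\le G\varrho(G)$. By independence and part 2 of Lemma 8, this has mean at most $C\,\mathbb EG^2=O(T^{-1/2})$. The last batch contributes $O(\sqrt T)$. ∎

### B.2 Two batches do not suffice for the SE kernel

Condition on the internal randomness, so that the first batch is deterministic. Let $n$ be its size. Its expected regret is $n\,\mathbb E\max f\ge cn$.

Let $X$ be a query of the second batch, and fix $\Lambda\ge1$. For a Euclidean unit vector $v$, the function $u(x)=\sin(\Lambda v^\top(x-X))k(x,X)$ satisfies $|u|\le1$ and $v^\top\nabla u(X)=\Lambda$. Its Fourier transform is a combination of two shifted Gaussians, so $\|u\|_k^2\le C_\Lambda$. By (G3), the covariance of $\nabla f(X)$ given the first batch is at least $v_nI$, where
$$v_n=\frac{\Lambda^2}{C_\Lambda+n/\sigma^2}.$$

By (14), $\mathbb P(\mathcal G_K,\Delta(X)\le\varepsilon)\le C_K(\varepsilon/v_n)^{d/2}$. Hence $\mathbb E\Delta(X)\ge cv_n$, with $c$ independent of $\Lambda$. It follows that
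$$\mathbb ER_T\ge c\min_{0\le n\le T}\{n+(T-n)v_n\}\ge c'\Lambda\sqrt T$$
once $T$ is large in terms of $\Lambda$. Since $\Lambda$ is arbitrary, $\mathbb ER_T/\sqrt T\to\infty$. ∎

## C Auxiliary Facts

We write $\|\cdot\|_Y$ for the RKHS norm of a process $Y$, and $\|\cdot\|_k$ for that of $f$.

**(G1) Norms of localized functions.** If $Y$ is $h$-rough and $u$ is smooth with compact support, then
$$\|u\|_Y^2\le Ch^{-2\nu-d}\sum_{|\alpha|\le M}h^{2|\alpha|}\int|\partial^\alpha u|^2.$$
Indeed, $\|u\|_Y^2$ is a constant times $\int|\hat u|^2/S_Y$, and $1/S_Y(\omega)\le Ch^{-2\nu-d}(1+h^2\|\omega\|_2^2)^M$. The right side of (G1) is additive over disjoint supports.

**(G2) Splitting off independent coefficients.** Suppose $\|\sum_it_iu_i\|_Y^2\le\sum_it_i^2$ for all real $t_i$. Then the covariance of $Y$ minus $\sum_iu_i\otimes u_i$ is positive semidefinite. Hence $Y$ has the law of $Y_0+\sum_i\zeta_iu_i$, with independent standard normal $\zeta_i$ and an independent GP $Y_0$.

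**(G3) Posterior variance.** After adaptively chosen queries $(x_t)$, the posterior is a GP whose squared RKHS norm is $\|u\|_k^2+\sigma^{-2}\sum_tu(x_t)^2$. For a differentiable process and any nonzero $u$ in the RKHS, the Cauchy–Schwarz inequality gives
$$\operatorname{Var}(v^\top\nabla f(x)\mid\text{data})\ge\frac{(v^\top\nabla u(x))^2}{\|u\|_k^2+\sigma^{-2}\sum_tu(x_t)^2}.$$

**(G4) Averaging over shifts.** Let $\psi$ be in the RKHS and let $\Phi\ge0$ be measurable. The Cameron–Martin formula and $\cosh\ge1$ give
$$\mathbb E\Phi(f+t\psi)+\mathbb E\Phi(f-t\psi)\ge2e^{-t^2\|\psi\|_k^2/2}\,\mathbb E\Phi(f).$$
Therefore, for $0<h\le1$,
$$\mathbb E\Phi(f)\le\frac{C_\psi}{h}\int_{-h}^h\mathbb E\Phi(f+t\psi)\,dt.$$

**Proof of Lemma 1.** For $|\alpha|=m$ and $r=\|x-y\|$, the spectral representation gives
$$\mathbb E(\partial^\alpha f(x)-\partial^\alpha f(y))^2\le Cr^{2(\nu-m)}\ln(2/r).$$
By Dudley's inequality, the modulus of continuity at a scale $h$ has mean at most $Ch^{\nu-m}\ln T$. By the Borell–TIS inequality, it exceeds $Lh^{\nu-m}/2$ with probability at most $e^{-c\ln^3T}$. Take a union bound over dyadic scales. The bounds on the derivatives follow from the same two inequalities. ∎

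**Proof of Lemma 2.** A continuous GP on a compact set whose increments have positive variance has an almost surely unique maximizer [10, Lemma 2.6]. Let $x_0$ be the center of $\mathcal X$. The function $k(\cdot,x_0)$ lies in the support of $f$ in the uniform norm, and every sufficiently close function has an interior maximizer. For $\nu>2$ and for the SE kernel, quadratic growth holds almost surely in a neighborhood of $x^*$ [8, Lemma 2]. Uniqueness and compactness extend it to all of $\mathcal X$. ∎
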